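\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A short proof of the error bound for the quantum-inspired truncated total least squares solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated total least squares (TTLS) regularizes a system $Ax\approx b$ in which both $A$ and $b$ are inexact. Zuo, Wei and Xiang approximate the TTLS solution by sampling rows and columns of $[A,\,b]$, and they bound the relative error. We give a short, self-contained proof of their theorem. The computed solution depends only on the span of the approximate singular vectors, so we work with orthogonal projectors and never estimate the vectors themselves. The same proof gives a smaller bound under fewer assumptions, and this bound tends to zero with the tolerance $\epsilon$.
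{\small
\begin{description}
\item[{\bf Keywords:}] Truncated total least squares, quantum-inspired algorithm, length-squared sampling, orthogonal projector, error estimate
\end{description}
}
\end{abstract}

\section{Introduction}
Let $Ax\approx b$ be a linear system with $A\in\mathbb{R}^{m\times n}$ and $m\ge n+1$. Suppose that $C=[A,\,b]\ne0$ has singular values $\sigma_1\ge\cdots\ge\sigma_{n+1}$ and orthogonal right singular matrix $V$. For a truncation level $d\le n$, the truncated total least squares (TTLS) solution \cite{VHV91,FGHO97} is
\begin{equation}\label{eq:ttls}
x_{\rm TTLS}=(\mathbf{V}_{11}^T)^{\dag}\mathbf{v}_{21}^T,\qquad
\mathbf{V}_{11}=V_{1:n,1:d},\quad \mathbf{v}_{21}=V_{n+1,1:d}.
\end{equation}
We write $\tau_d$ for the smallest singular value of $\mathbf{V}_{11}$, $\sigma_i^A$ for the singular values of $A$, and $\eta_i=\sigma_i^2-\sigma_{i+1}^2$.

A full SVD is costly when $C$ is large. Frieze, Kannan and Vempala \cite{FKV04} replace it by the SVD of a small sampled submatrix, see also Drineas \emph{et al.} \cite{DKM06}, and Tang \cite{T19,T21} builds quantum-inspired algorithms on this method. In \cite{ZWX22}, Zuo, Wei and Xiang apply it to TTLS. Their algorithm has parameters $(\epsilon,\delta,k)$. It computes $l$ approximate right singular vectors and forms $x_{\rm QiTTLS}$ from the first $d$ of them. Put
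\[
\xi=\frac{\epsilon}{2\epsilon+4},\qquad \eta=\min\{\eta_1,\dots,\eta_q\},\qquad
\epsilon_v=\sqrt{\frac{40k\epsilon}{\eta}}\,\|C\|_F+\xi .
\]
Their main result \cite[Theorem 2]{ZWX22} states that if
\begin{equation}\label{eq:hyp}
\begin{gathered}
d\le l\le q\le k\le n,\qquad \sigma_q^A>\sigma_{q+1},\qquad \eta\ge20\epsilon\|C\|_F^2,\\
x_{\rm TTLS}\ne0,\qquad \tau_d>\epsilon_v,\qquad \|b\|_2>\sigma_{d+1},
\end{gathered}
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:zwx}
\frac{\|x_{\rm TTLS}-x_{\rm QiTTLS}\|_2}{\|x_{\rm TTLS}\|_2}
\le\frac{\sqrt2\,\epsilon_v+\tau_d+1}{\tau_d-\epsilon_v}\,\frac{2\sigma_1}{\|b\|_2-\sigma_{d+1}} .
\end{equation}

The proof in \cite{ZWX22} is the only earlier one that we know. It shows that the computed vectors are almost orthonormal, derives a low-rank approximation bound, transfers it to an orthonormal basis, compares that basis with $V$ column by column, and finally perturbs the pseudoinverse in \eqref{eq:ttls}. This takes eleven lemmas and an intermediate theorem. It relies on Weyl's inequality, the Hoffman--Wielandt theorem, perturbation results for Cholesky factors and pseudoinverses, and a quoted lower bound for $\|\mathbf{v}_{21}\|_2$.

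Our proof needs none of these results. It has two steps. First, the projector onto the computed subspace is compared with the exact one by two lines of norm inequalities, which do not depend on the conditioning of the computed basis. Second, a TTLS solution is obtained by projecting the last coordinate vector and applying the inversion $w\mapsto w/\|w\|_2^2$. The distance formula for inversion then expresses the error exactly.

Several ingredients are known, although we prove each of them here. Lemma \ref{lem:sample} is the variance argument of \cite{FKV04}. Lemma \ref{lem:gap} is the curvature lemma of Vu and Lei \cite[Lemma 4.2]{VL13}, with projectors of lower rank allowed. Lemma \ref{lem:inv} is a basis-free form of the classical formula for the minimum norm solution \cite{VHV91}. The comparison of projections in Theorem \ref{thm:sub} follows the idea of projection-cost preservation of Cohen \emph{et al.} \cite{CEMMP15}, which Bakshi and Woodruff \cite{BW18} use with additive error for alternating row and column sampling. The passage from low-rank approximation to singular vectors through a gap also occurs in \cite{T21,ZWX22}. In \cite{FB96}, Fierro and Bunch bound differences of total least squares solutions by subspace angles, which is the closest precedent for our second step.

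Section \ref{sec:model} fixes the sample model, and Section \ref{sec:alg} recalls the algorithm and bounds its sampling error. The main theorem is proved in Section \ref{sec:err}. As a supplement, Section \ref{sec:vec} recovers the intermediate theorem of \cite{ZWX22}. Section \ref{sec:con} concludes.

In what follows, $M_{i,:}$ and $M_{:,j}$ are the rows and columns of a matrix $M$, and $M^\dag$ is its Moore--Penrose inverse. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. We set $e=(0,\dots,0,1)^T\in\mathbb{R}^{n+1}$. All projectors are orthogonal.

\section{Sample model}\label{sec:model}
For a nonzero matrix $M$, \emph{sampling $p$ rows} means drawing independent indices $i_1,\dots,i_p$ with probabilities $P_i=\|M_{i,:}\|_2^2/\|M\|_F^2$ and forming the matrix $N$ with rows
\[
N_{t,:}=\frac{M_{i_t,:}}{\sqrt{pP_{i_t}}},\qquad t=1,\dots,p.
\]
Each row of $N$ has squared norm $\|M\|_F^2/p$, so $\|N\|_F=\|M\|_F$. \emph{Sampling $p$ columns} is the transposed operation. The data structure in \cite[Section 2]{ZWX22} makes these draws fast, but it has no effect on the error.

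\section{Quantum-inspired algorithm}\label{sec:alg}
The following combines Algorithms 1 and 2 of \cite{ZWX22}.

\begin{algorithm}[H]
\caption{QiTTLS \cite{ZWX22}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $C=[A,\,b]$, $\epsilon>0$, $\delta\in(0,1)$, and positive integers $k$ and $d$.
\STATE Set $\xi=\frac{\epsilon}{2\epsilon+4}$, $\alpha=\frac{\xi}{100k^4}$, $\theta=\alpha\xi$ and $p=\lceil\frac{1}{\theta^2\delta}\rceil$.
\STATE Sample $p$ rows of $C$ to obtain $S\in\mathbb{R}^{p\times(n+1)}$.
\STATE Sample $p$ columns of $S$ to obtain $W\in\mathbb{R}^{p\times p}$.
\STATE Find the singular values $\bar\sigma_1\ge\cdots\ge\bar\sigma_p$ and left singular vectors $\bar u_1,\dots,\bar u_p$ of $W$. Let $l$ be the number of indices $t\le k$ with $\bar\sigma_t^2\ge\alpha\|W\|_F^2$.
\STATE Form $\hat V=S^T\bar U\bar\Sigma^{-1}$, where $\bar U=[\bar u_1,\dots,\bar u_l]$ and $\bar\Sigma={\rm diag}(\bar\sigma_1,\dots,\bar\sigma_l)$.
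\STATE For $d\le l$, return $x_{\rm QiTTLS}=(\hat{\mathbf{V}}_{11}^T)^\dag\hat{\mathbf{v}}_{21}^T$, where $\hat{\mathbf{V}}_{11}=\hat V_{1:n,1:d}$ and $\hat{\mathbf{v}}_{21}=\hat V_{n+1,1:d}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{ZWX22} the column probabilities are written as $\frac1p\sum_t C_{i_t,j}^2/\|C_{i_t,:}\|_2^2$. By the definition of $S$, this equals $\|S_{:,j}\|_2^2/\|S\|_F^2$. The analysis there takes $\alpha=\xi/(16k^4)$, while the algorithm takes $\alpha=\xi/(100k^4)$. Our results hold for both values.
\end{remark}

Randomness enters the analysis only through
\[
\Delta_1=\|C^TC-S^TS\|_F,\qquad \Delta_2=\|SS^T-WW^T\|_F .
\]

\begin{Lemma}\label{lem:sample}
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\Delta_1+\Delta_2\le2\theta\|C\|_F^2 .
\end{equation}
\end{Lemma}

\begin{proof}
The matrix $S^TS$ is the average of the $p$ independent matrices $C_{i_t,:}^TC_{i_t,:}/P_{i_t}$. Each has mean $C^TC$ and Frobenius norm $\|C\|_F^2$. Adding the variances of the entries gives $\mathbb{E}\Delta_1^2\le\|C\|_F^4/p$. The same argument, conditional on $S$, gives $\mathbb{E}\Delta_2^2\le\|C\|_F^4/p$, because $\|S\|_F=\|C\|_F$. Hence $\mathbb{E}(\Delta_1+\Delta_2)^2\le4\|C\|_F^4/p$. By Markov's inequality, \eqref{eq:event} fails with probability at most $1/(\theta^2p)\le\delta$.
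\end{proof}

\section{Algorithm analysis}
\subsection{Error estimates}\label{sec:err}

\begin{Lemma}\label{lem:gap}
Let $G\in\mathbb{R}^{r\times r}$ be symmetric, with orthonormal eigenvectors $g_1,\dots,g_r$ and eigenvalues $\lambda_1\ge\cdots\ge\lambda_r\ge\lambda_{r+1}:=0$. Let $\Pi$ be the projector onto ${\rm span}\{g_1,\dots,g_d\}$. Then every projector $\Pi'$ of rank at most $d$ satisfies
\[
\Tr[G(\Pi-\Pi')]\ge\frac{\lambda_d-\lambda_{d+1}}{2}\,\|\Pi-\Pi'\|_F^2 .
\]
\end{Lemma}

\begin{proof}
Put $D=\Pi-\Pi'$ and $\mu=(\lambda_d+\lambda_{d+1})/2$. We have $Dg_i=(I-\Pi')g_i$ for $i\le d$ and $Dg_i=-\Pi'g_i$ for $i>d$. So $g_i^TDg_i$ equals $\|Dg_i\|_2^2$ in the first case and $-\|Dg_i\|_2^2$ in the second. Since $\mu\Tr D\ge0$,
\[
\Tr(GD)\ge\sum_{i=1}^r(\lambda_i-\mu)\,g_i^TDg_i=\sum_{i=1}^r|\lambda_i-\mu|\,\|Dg_i\|_2^2\ge\frac{\lambda_d-\lambda_{d+1}}{2}\,\|D\|_F^2. \qedhere
\]
\end{proof}

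Let $\Pi_d$ and $\hat\Pi_d$ be the projectors onto the ranges of $V_{:,1:d}$ and $\hat V_{:,1:d}$, respectively.

\begin{Theorem}\label{thm:sub}
Suppose that $d\le\min\{l,n\}$ and $\eta_d>0$. If \eqref{eq:event} holds, then
\begin{equation}\label{eq:rho}
\|\Pi_d-\hat\Pi_d\|_F\le\rho_d:=\sqrt{\frac{8\sqrt d\,\theta}{\eta_d}}\;\|C\|_F .
\end{equation}
\end{Theorem}

\begin{proof}
Let $R$ be the projector onto the range of $S\Pi_d$, and let $Q$ be the projector onto ${\rm span}\{\bar u_1,\dots,\bar u_d\}$. The matrices $S^TQ$ and $\hat V_{:,1:d}$ have the same range. Thus $S\Pi_d=RS\Pi_d$ and $QS=QS\hat\Pi_d$, and consequently
\[
\|S\Pi_d\|_F\le\|RS\|_F,\qquad \|QS\|_F\le\|S\hat\Pi_d\|_F .
\]
For a projector $X$ of rank at most $d$, the Cauchy--Schwarz inequality gives
\[
\bigl|\|CX\|_F^2-\|SX\|_F^2\bigr|=\bigl|\Tr[(C^TC-S^TS)X]\bigr|\le\sqrt d\,\Delta_1 .
\]
Likewise $\bigl|\|XS\|_F^2-\|XW\|_F^2\bigr|\le\sqrt d\,\Delta_2$ for such a projector on $\mathbb{R}^p$. All four of $\Pi_d,\hat\Pi_d,R,Q$ have rank at most $d$, so
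\begin{align*}
\|C\Pi_d\|_F^2-\sqrt d\,\Delta_1&\le\|S\Pi_d\|_F^2\le\|RS\|_F^2\le\|RW\|_F^2+\sqrt d\,\Delta_2,\\
\|C\hat\Pi_d\|_F^2+\sqrt d\,\Delta_1&\ge\|S\hat\Pi_d\|_F^2\ge\|QS\|_F^2\ge\|QW\|_F^2-\sqrt d\,\Delta_2 .
\end{align*}
Lemma \ref{lem:gap} with $G=WW^T$ shows that $\|RW\|_F^2\le\|QW\|_F^2$. Subtracting the second line from the first and using Lemma \ref{lem:gap} with $G=C^TC$, we obtain
\[
\frac{\eta_d}{2}\|\Pi_d-\hat\Pi_d\|_F^2\le\|C\Pi_d\|_F^2-\|C\hat\Pi_d\|_F^2\le2\sqrt d\,(\Delta_1+\Delta_2)\le4\sqrt d\,\theta\|C\|_F^2. \qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:inv}
Let $Y\in\mathbb{R}^{(n+1)\times d}$ have first $n$ rows $Y_1$ and last row $y$, and let $\Pi$ be the projector onto its range. If $w=(I-\Pi)e\ne0$, then $x=(Y_1^T)^\dag y^T$ satisfies
\[
\begin{bmatrix}-x\\1\end{bmatrix}=\frac{w}{\|w\|_2^2}.
\]
\end{Lemma}

\begin{proof}
The map $z\mapsto u=(-z^T,1)^T$ identifies the solutions of $Y_1^Tz=y^T$ with the vectors $u$ such that $\Pi u=0$ and $e^Tu=1$. One such vector is $w/\|w\|_2^2$, since $e^Tw=\|w\|_2^2$. Every such vector has $w^Tu=e^Tu=1$, so by the Cauchy--Schwarz inequality $w/\|w\|_2^2$ is the unique shortest one. As $\|u\|_2^2=1+\|z\|_2^2$, it corresponds to the minimum norm solution, which is $x$.
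\end{proof}

\begin{Theorem}\label{thm:main}
Suppose that $d\le\min\{l,n\}$, $\eta_d>0$, $\tau_d>\rho_d$ and $\|b\|_2>\sigma_{d+1}$. On the event \eqref{eq:event}, which has probability at least $1-\delta$, we have $x_{\rm TTLS}\neq0$ and
\begin{equation}\label{eq:main}
\frac{\|x_{\rm TTLS}-x_{\rm QiTTLS}\|_2}{\|x_{\rm TTLS}\|_2}
\le\frac{\rho_d}{\tau_d-\rho_d}\,\frac{\sigma_1}{\|b\|_2-\sigma_{d+1}} .
\end{equation}
In particular, with probability at least $1-\delta$, the assumptions \eqref{eq:hyp} imply \eqref{eq:zwx}.
\end{Theorem}

\begin{proof}
Put $w=(I-\Pi_d)e$ and $\hat w=(I-\hat\Pi_d)e$. From $\mathbf{V}_{11}^T\mathbf{V}_{11}=I-\mathbf{v}_{21}^T\mathbf{v}_{21}$ we get
\[
\tau_d^2=1-\|\mathbf{v}_{21}\|_2^2=1-\|\Pi_de\|_2^2=\|w\|_2^2 .
\]
Theorem \ref{thm:sub} therefore gives
\begin{equation}\label{eq:w}
\|w-\hat w\|_2\le\rho_d,\qquad\|\hat w\|_2\ge\tau_d-\rho_d>0 .
\end{equation}
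Since $b=Ce=C\Pi_de+Cw$ and $\|Cw\|_2\le\sigma_{d+1}$, we also have
\begin{equation}\label{eq:b}
\sigma_1\|\Pi_de\|_2\ge\|b\|_2-\sigma_{d+1}>0 .
\end{equation}
Apply Lemma \ref{lem:inv} to $V_{:,1:d}$ and to $\hat V_{:,1:d}$. Expanding the squares yields
\begin{gather*}
\|x_{\rm TTLS}\|_2^2=\frac1{\|w\|_2^2}-1=\frac{\|\Pi_de\|_2^2}{\|w\|_2^2}>0,\\
\|x_{\rm TTLS}-x_{\rm QiTTLS}\|_2^2=\left\|\frac{w}{\|w\|_2^2}-\frac{\hat w}{\|\hat w\|_2^2}\right\|_2^2=\frac{\|w-\hat w\|_2^2}{\|w\|_2^2\,\|\hat w\|_2^2}.
\end{gather*}
Hence the relative error is exactly
\[
\frac{\|x_{\rm TTLS}-x_{\rm QiTTLS}\|_2}{\|x_{\rm TTLS}\|_2}=\frac{\|w-\hat w\|_2}{\|\hat w\|_2\,\|\Pi_de\|_2},
\]
and \eqref{eq:main} follows from \eqref{eq:w} and \eqref{eq:b}.

Now assume \eqref{eq:hyp}. Then $\sqrt d\le k$ and $\eta_d\ge\eta>0$. Since $\theta\le\epsilon$, it follows that $\rho_d\le\epsilon_v<\tau_d$. Thus \eqref{eq:main} applies, and $\rho_d/(\tau_d-\rho_d)\le\epsilon_v/(\tau_d-\epsilon_v)$ gives \eqref{eq:zwx}.
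\end{proof}

This completes the proof of \cite[Theorem 2]{ZWX22}. Nothing below is needed for it.

\begin{remark}
Because $\tau_d\le1$ and $\|b\|_2\le\sigma_1$, the right-hand side of \eqref{eq:zwx} always exceeds $4$. In contrast, $\rho_d\le\epsilon\|C\|_F/\sqrt{32\eta_d}$, so the right-hand side of \eqref{eq:main} is $O(\epsilon)$ for a fixed problem. It involves only the gap at $d$, and $\sigma_1,\dots,\sigma_d$ may coincide. Moreover, the only properties of the parameters used to prove \eqref{eq:zwx} are $\alpha>0$, $\theta\le\epsilon$ and $p\ge1/(\theta^2\delta)$. So $p=\lceil1/(\epsilon^2\delta)\rceil$ already suffices for that bound, in place of a sample of order $k^8/(\epsilon^4\delta)$.
\end{remark}

\begin{remark}
The index $l$ is random. As in \cite{ZWX22}, we assume $d\le l$ so that $x_{\rm QiTTLS}$ is defined. This costs no further probability when $d\le k$ and $\eta_d\ge20\epsilon\|C\|_F^2$. Indeed, by Weyl's inequality a symmetric perturbation $E$ moves each ordered eigenvalue of a symmetric matrix by at most $\|E\|_2$. On the event \eqref{eq:event}, this gives $\bar\sigma_d^2\ge\sigma_d^2-\Delta_1-\Delta_2\ge(20\epsilon-2\theta)\|C\|_F^2\ge\alpha\|W\|_F^2$.
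\end{remark}

\subsection{Estimates for the singular vectors}\label{sec:vec}
The intermediate result \cite[Theorem 1]{ZWX22} is also a consequence of Theorem \ref{thm:sub}. Singular vectors are determined only up to sign, so the signs have to be matched. This convention is implicit in \cite{ZWX22}.

\begin{Theorem}
Suppose that $1\le l\le q\le k\le n$ and $\eta\ge20\epsilon\|C\|_F^2$. On the event \eqref{eq:event}, the signs of the columns of $V$ can be chosen so that
\[
\|V_{:,1:l}-\hat V\|_F\le\frac{5\xi\|C\|_F}{\sqrt\eta}\le\epsilon_v .
\]
\end{Theorem}

\begin{proof}
Since $\eta\le\|C\|_F^2$, we have $\xi\le\epsilon/4\le1/80$. The matrix
\[
E=\hat V^T\hat V-I=\bar\Sigma^{-1}\bar U^T(SS^T-WW^T)\bar U\bar\Sigma^{-1}
\]
satisfies $\|E\|_F\le2\theta/\alpha=2\xi<1$. So we can write $\hat V=ZT$, where $Z$ has orthonormal columns and $T$ is upper triangular with positive diagonal. Then $T^TT=I+E$. As $T^{-T}$ is lower triangular and $|t-1|\le|t-1/t|$ for $t>0$,
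\[
\|\hat V-Z\|_F=\|T-I\|_F\le\|T-T^{-T}\|_F=\|T^{-T}E\|_F\le\frac{2\xi}{\sqrt{1-2\xi}}\le3\xi .
\]
For $j\le l$, let $v=V_{:,j}$ and $z=Z_{:,j}$, with the sign of $v$ chosen so that $c=v^Tz\ge0$. With $\Pi_0=\hat\Pi_0=0$, we have $vv^T=\Pi_j-\Pi_{j-1}$ and $zz^T=\hat\Pi_j-\hat\Pi_{j-1}$. Theorem \ref{thm:sub} and the triangle inequality give
\[
\|v-z\|_2^2=2-2c\le2-2c^2=\|vv^T-zz^T\|_F^2\le32\sqrt k\,\theta\|C\|_F^2/\eta .
\]
Summing over $j$ and using $\theta\le\xi^2/(16k^4)$, we get $\|V_{:,1:l}-Z\|_F\le\sqrt2\,\xi\|C\|_F/\sqrt\eta$. The first claimed inequality follows because $\|C\|_F\ge\sqrt\eta$, and the second because $25\xi^2\le40k\epsilon$.
\end{proof}

\section{Conclusions}\label{sec:con}
The error bound of Zuo, Wei and Xiang follows from a variance computation, a comparison of four projectors, and the distance formula for inversion. The argument treats their algorithm unchanged, with the same failure probability. It needs only one spectral gap and gives a bound that vanishes as $\epsilon\to0$. We do not claim that the dependence of $\rho_d$ on the sample size is optimal.

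\end{document}
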